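\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\dil}{\operatorname{dil}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\trans}{^{\top}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}
\newcommand{\cnorm}[1]{\|#1\|_{2,\infty}}
\newcommand{\sigmin}{\sigma_{\min}}
\newcommand{\Oi}{\Omega_{\mathrm{init}}}

\title{A Simple Proof for Online Matrix Completion\\ via a Single Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online matrix completion, the entries of a low rank matrix arrive one by one, and an estimate of the matrix is revised after each arrival. Jin, Kakade and Netrapalli showed that stochastic gradient descent (SGD) on the factors, started from a spectral estimate, converges geometrically with a step size large enough for near linear runtime. Their proof controls the loss and each row and column of the iterate by separate martingale concentration arguments.

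This paper gives a short, self-contained proof of their theorem. We exhibit one potential function of the error that contracts in expectation at each step, and then apply the maximal inequality for nonnegative supermartingales. The same argument handles the positive semidefinite and rectangular cases. It also allows a step size larger by the square of the condition number, and its failure probability does not grow with the number of steps.
\end{abstract}

\section{Introduction}

Matrix completion asks for a rank $k$ matrix $M\in\R^{d_1\times d_2}$ given a small random sample of its entries. In a recommendation system, for example, the entries are ratings, and they arrive over time. A natural method keeps an estimate $UV\trans$ with $U\in\R^{d_1\times k}$ and $V\in\R^{d_2\times k}$, and uses each new entry for one stochastic gradient step on
\[
\fnorm{UV\trans-M}^2 .
\]
Jin, Kakade and Netrapalli~\cite{JKN} proved that this method, with a spectral initialization and balanced factors, converges geometrically. The number of observations it needs is nearly linear in $d=\max(d_1,d_2)$.

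The difficulty is a circular dependence. The stochastic gradients are small only while the iterate has no heavy row or column, and the rows and columns stay light only while the iterate is near $M$. In~\cite{JKN} this is resolved with $d_1+d_2+1$ supermartingales, built from quartic polynomials in $(U,V)$. The polynomials are expanded, the terms of each order are bounded in mean, in variance and almost surely, and a martingale Bernstein inequality is combined with a union bound over rows, columns and times.

\subsection{Our Contributions}

We prove the main theorem of~\cite{JKN} (Theorem~3.3 there), including the initialization. Three changes shorten the argument.
\begin{itemize}
\item \emph{One recursion.} We follow the product of the factors, written as a symmetric matrix. The positive semidefinite (PSD) and rectangular algorithms then have the same three-term update, and rebalancing needs no separate treatment.
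\item \emph{One potential.} We measure the rows of the \emph{error} in place of the rows of the iterate. They tend to zero together with the loss, so all these quantities fit into one homogeneous function: a sum of $q$-th powers with $q\asymp\log d$.
\item \emph{One supermartingale.} A second order Taylor bound shows that this function contracts in expectation. The online phase then needs no Bernstein or Freedman inequality and no union bound.
\end{itemize}
The resulting statement is also stronger; see Table~\ref{tab:comp}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & \textbf{Jin et al.~\cite{JKN}} & \textbf{This paper}\\
\hline
Supermartingales & $d_1+d_2+1$ & $1$\\
PSD and general case & two proofs & one proof\\
Step size allowed & $c/(\mu dk\kappa^3\norm{M}\log d)$ & $c/(\mu dk\kappa\norm{M}\log d)$\\
Steps to halve the error bound & $O(\mu dk\kappa^4\log d)$ & $O(\mu dk\kappa^2\log d)$\\
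Failure probability in $T$ steps & $T/d^{10}$ & $1/d^{10}$\\
\hline
\end{tabular}
\caption{Two analyses of the same algorithm. Here $\mu$ is the incoherence and $\kappa$ the condition number of $M$. Both use $O(\mu dk^2\kappa^2\log d)$ initial samples.}
\label{tab:comp}
\end{table}

\subsection{Related Work}

\textbf{Online matrix completion}: From~\cite{JKN} we keep the overall plan of controlling the loss and the rows until the iterate leaves a local region. We also use two of their observations: the gradient noise vanishes with the error, and for balanced factors $UU\trans$ and $UV\trans$ have equal row norms. Zhang, Chiu and Zhang~\cite{ZCZ} obtain a local rate free of $\kappa$ for a preconditioned algorithm in the PSD case. Their proof retains separate supermartingales and the union bound over time. Duan, Li and Xia~\cite{DLX} study the balanced update with noise and bandit feedback. They also work with increments of the product, and they obtain entrywise bounds by spectral and martingale arguments. Their main theorem assumes an incoherent starting point and a polynomial horizon, and treats $\mu$ and $\kappa$ as constants. Entrywise bounds for an online Riemannian method appear in~\cite{LCCX}.

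\textbf{Offline matrix completion}: Ma et al.~\cite{MWCC} showed that the Frobenius and row errors of full gradient descent contract together; see~\cite{CLL} for rectangular matrices. Our bound on the rows of the initial estimate is a short form of the leave-one-out argument of~\cite{AFWZ,MWCC}, and we claim no new idea there. It replaces Lemma~A.5 of~\cite{JKN}, whose proof applies matrix Bernstein to summands that depend on one another through the sample singular vectors.

\textbf{Stochastic iterations}: Stopped processes are a standard way to handle circular dependence~\cite{DOR,CSWY}. High moments of smooth norms are used for random matrix products in~\cite{HNTW} and for linear stochastic approximation in~\cite{DMNSSW}. Chen, Maguluri and Zubeldia~\cite{CMZ} combine a smooth Lyapunov function with Ville's inequality for contractive stochastic approximation. What we add is a potential for which these devices apply directly to the algorithm of~\cite{JKN}.

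\subsection{Outline}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:results} states the results. Section~\ref{sec:sketch} defines the potential and states the lemmas, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendices~\ref{app:init} and~\ref{app:online}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
For a matrix $A$, we write $\norm A$, $\fnorm A$, $\norm A_\infty$ and $\cnorm A$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest Euclidean norm of a row. The inner product is $\langle A,B\rangle=\tr(A\trans B)$, and $e_l$ is a coordinate vector. For an orthogonal projector $\Pi$, put $\Pi^\perp=I-\Pi$. For symmetric $Z$, put $|Z|=(Z^2)^{1/2}$, so that $\norm{|Z|x}=\norm{Zx}$ for all $x$. The symmetric dilation of $A$ is
\[
\dil(A)=\begin{pmatrix}0&A\\A\trans&0\end{pmatrix}.
\]

\subsection{Problem statement and assumptions}
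The unknown matrix $M\in\R^{d_1\times d_2}$ has rank $k$, smallest nonzero singular value $\sigmin(M)$, and condition number $\kappa=\norm M/\sigmin(M)$. Let $d=\max(d_1,d_2)\ge2$.

\begin{assumption}[$\mu$-incoherence]
The matrices $X\in\R^{d_1\times k}$ and $Y\in\R^{d_2\times k}$ of left and right singular vectors of $M$ satisfy $\cnorm X^2\le\mu k/d_1$ and $\cnorm Y^2\le\mu k/d_2$.
\end{assumption}

The algorithm first receives the entries in a set $\Oi\subseteq[d_1]\times[d_2]$, uniformly random among sets of its size. Conditioning on the size, this covers sets formed by independent uniform draws or by independent inclusion of positions. The matrix $\proj_{\Oi}(M)$ agrees with $M$ on $\Oi$ and is zero elsewhere, and we set
\[
\widehat M=\frac{d_1d_2}{|\Oi|}\proj_{\Oi}(M).
\]
Each later observation is at a uniform position in $[d_1]\times[d_2]$, independent of the past.

\section{Main Results}\label{sec:results}

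Both algorithms below are from~\cite{JKN}.

\subsection{Symmetric PSD Case}
Here $d_1=d_2=d$ and the estimate is $UU\trans$. An initial estimate of this form must be symmetric, so we symmetrize $\widehat M$ before truncating it.

\begin{algorithm}[!ht]
\caption{SGD for a PSD matrix}\label{alg:psd}
\begin{algorithmic}
\STATE $U_0\leftarrow W_UD^{1/2}$, where $W_UDW_V\trans$ is the top $k$ SVD of $(\widehat M+\widehat M\trans)/2$
\FOR{$t=0,1,\dots$}
\STATE Observe $M_{ij}$
\STATE $U_{t+1}\leftarrow U_t-2\eta d^2(U_tU_t\trans-M)_{ij}(e_ie_j\trans+e_je_i\trans)U_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:psd}
There are absolute constants $c_0,c>0$ with the following property. Suppose $M$ is PSD, has rank $k$ and is $\mu$-incoherent, and
\begin{equation}\label{eq:hyp}
|\Oi|\ge c_0\mu dk^2\kappa^2\log d,\qquad 0<\eta\le\frac{c}{\mu dk\kappa\norm M\log d}.
\end{equation}
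Then, with probability at least $1-d^{-10}$, Algorithm~\ref{alg:psd} satisfies
\[
\fnorm{U_tU_t\trans-M}^2\le\bigl(1-\eta\sigmin(M)\bigr)^{2t}\Bigl(\frac{\sigmin(M)}{10}\Bigr)^2\qquad\text{for all }t\ge0.
\]
\end{theorem}

\subsection{General Case}
For a rectangular matrix, the two factors are balanced before each step.

\begin{algorithm}[!ht]
\caption{SGD for a general matrix}\label{alg:gen}
\begin{algorithmic}
\STATE $U_0V_0\trans\leftarrow$ top $k$ SVD of $\widehat M$
\FOR{$t=0,1,\dots$}
\STATE $\tilde U\leftarrow W_UD^{1/2}$, $\tilde V\leftarrow W_VD^{1/2}$, where $W_UDW_V\trans$ is the SVD of $U_tV_t\trans$ with $D\in\R^{k\times k}$
\STATE Observe $M_{ij}$ and set $H\leftarrow2\eta d_1d_2(U_tV_t\trans-M)_{ij}\,e_ie_j\trans$
\STATE $U_{t+1}\leftarrow\tilde U-H\tilde V$, \quad $V_{t+1}\leftarrow\tilde V-H\trans\tilde U$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gen}
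There are absolute constants $c_0,c>0$ with the following property. Suppose $M\in\R^{d_1\times d_2}$ has rank $k$ and is $\mu$-incoherent, and \eqref{eq:hyp} holds. Then, with probability at least $1-d^{-10}$, Algorithm~\ref{alg:gen} satisfies
\[
\fnorm{U_tV_t\trans-M}^2\le\bigl(1-\eta\sigmin(M)\bigr)^{2t}\Bigl(\frac{\sigmin(M)}{10}\Bigr)^2\qquad\text{for all }t\ge0.
\]
\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item Theorem~3.3 of~\cite{JKN} has $\kappa^3$ in place of $\kappa$ in the step size and $(1-\frac12\eta\sigmin(M))^t$ as the rate. It asserts the bound for $t\le T$ with probability $1-T/d^{10}$. It follows from Theorem~\ref{thm:gen}, since $\kappa\ge1$, $T\ge1$ and $(1-x)^2\le1-x/2$ on $[0,1]$.
\item At the largest allowed step size, Frobenius error $\epsilon$ is reached after $O(\mu dk\kappa^2\log d\,\log\frac{\sigmin(M)}{\epsilon})$ online observations.
\item The theorem concerns only the products $U_tV_t\trans$. It therefore also applies to the implementation in~\cite{JKN} that produces the same products in $O(k^3)$ time per step.
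\end{itemize}

\section{Proof Sketch}\label{sec:sketch}

Dividing $M$ by $\norm M$ and multiplying $\eta$ by $\norm M$ only rescales the iterates, so from now on $\norm M=1$. Put
\[
\sigma=\sigmin(M)=1/\kappa,\qquad \nu^2=\frac{\mu k}{\min(d_1,d_2)}=\frac{\mu dk}{d_1d_2}.
\]

We first give the two cases a common form. In the PSD case let $S=M$, $Z_t=U_tU_t\trans$, $n=d$ and $r=k$. In the general case let $S=\dil(M)$, $Z_t=\dil(U_tV_t\trans)$, $n=d_1+d_2$ and $r=2k$, and number the columns of $M$ by $d_1+1,\dots,n$. In both cases $S$ and $Z_t$ are symmetric $n\times n$ matrices, $\rank Z_t\le r=\rank S$, and the nonzero singular values of $S$ lie in $[\sigma,1]$. Let $\Pi_\star$ be the projector onto the range of $S$. Incoherence and $S=\Pi_\star S\Pi_\star$ give
\begin{equation}\label{eq:inc}
\cnorm{\Pi_\star}\le\nu,\qquad\cnorm S\le\nu,\qquad\norm S_\infty\le\nu^2 .
\end{equation}
It suffices to bound the Frobenius norm of $E_t=Z_t-S$. When discussing one step we drop the index $t$, and $\Ex$ averages over the new position $(i,j)$.

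\begin{lemma}[Recursion]\label{lem:rec}
One step of either algorithm adds to $Z$, and hence to $E$, the matrix
\begin{equation}\label{eq:rec}
\Delta=-|Z|G-G|Z|+GZG,\qquad G=2\eta d_1d_2E_{ij}(e_ie_j\trans+e_je_i\trans).
\end{equation}
Moreover $\Ex G=hE$, where $h=4\eta$ in the PSD case and $h=2\eta$ in the general case.
\end{lemma}

Next we define the potential. Let $q=14\log_2d$, $w=60\nu/\sigma$ and $\cB=\{I,e_1/w,\dots,e_n/w\}$, and set
\[
\boxed{\ \Phi(E)=\sum_{B\in\cB}\fnorm{EB}^q=\fnorm E^q+\sum_{l=1}^n\Bigl(\frac{\norm{Ee_l}}{w}\Bigr)^q.\ }
\]
Write $R=\Phi(E)^{1/q}$. Since $|\cB|\le2d+1\le d^3$, we have $|\cB|^{2/q}\le2$, so $R$ is a smooth substitute for $\max_B\fnorm{EB}$. The local region is
\[
\cD=\{Z=Z\trans:\ \rank Z\le r,\ \ \Phi(Z-S)\le(\sigma/10)^q\}.
\]
The initial estimate lies well inside it.

\begin{lemma}[Initialization]\label{lem:init}
If $c_0$ is large enough, then with probability at least $1-d^{-11}$ we have $\fnorm{E_0}\le\sigma/20$ and $\cnorm{E_0}\le3\nu$. In that case $\Phi(E_0)\le|\cB|(\sigma/20)^q\le d^{-11}(\sigma/10)^q$.
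\end{lemma}

Inside $\cD$, the linear part of \eqref{eq:rec} pulls each $EB$ toward zero on average, up to a small coupling term. The random fluctuations and the quadratic part are small.

\begin{lemma}[Drift]\label{lem:drift}
For $Z\in\cD$ and $B\in\cB$,
\[
\bigl\langle EB,\,(|Z|E+E|Z|)B\bigr\rangle\ge0.8\,\sigma\fnorm{EB}^2-\sigma R^2/30 .
\]
\end{lemma}

\begin{lemma}[Noise]\label{lem:noise}
Suppose $\delta:=10^4\eta\mu dk\kappa\le1$. For an iterate $Z\in\cD$ and $B\in\cB$,
\[
\fnorm{\Delta B}\le\delta R,\qquad\Ex\fnorm{\Delta B}^2\le\delta\eta\sigma R^2,\qquad\fnorm{\Ex[GZG]B}\le\delta\eta\sigma R .
\]
\end{lemma}

Taylor's theorem turns these two lemmas into the central estimate.

\begin{theorem}[Contraction]\label{thm:contract}
If $\delta\le1/(40q)$ and the iterate $Z$ is in $\cD$, then
\[
\Ex\,\Phi(E+\Delta)\le(1-\eta\sigma)^q\,\Phi(E).
\]
\end{theorem}

The condition on $\delta$ follows from \eqref{eq:hyp} for a small absolute constant $c$. The circular dependence is now gone, because $\Phi$ contracts on one of its own sublevel sets. It starts a factor $d^{11}$ below the boundary of that set, so it reaches the boundary with probability at most $d^{-11}$. This gives both main theorems (Appendix~\ref{app:final}).

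\section{Conclusion}\label{sec:conclusion}
Convergence and incoherence of SGD for matrix completion both follow from one contraction inequality for a power of a norm of the error. The quadratic dependence on $\kappa$ in the number of online observations is what this argument gives; we do not know whether it is necessary.

\appendix

\section{Proof of Initialization}\label{app:init}

This appendix proves Lemma~\ref{lem:init}. It uses one concentration inequality.

\begin{theorem}[Matrix Bernstein, {\cite[Theorem~1.6]{Tropp}}]\label{thm:bern}
Let $X_a$ be finitely many independent centered $n_1\times n_2$ random matrices with $\norm{X_a}\le L$. Suppose $\norm{\sum_a\Ex X_aX_a\trans}$ and $\norm{\sum_a\Ex X_a\trans X_a}$ are at most $V$. Then for $s>0$,
\[
\Pr\Bigl(\bigl\|{\textstyle\sum_a}X_a\bigr\|\ge s\Bigr)\le(n_1+n_2)\exp\Bigl(-\frac{s^2/2}{V+Ls/3}\Bigr).
\]
\end{theorem}

Let $A=(\widehat M+\widehat M\trans)/2$ in the PSD case and $A=\dil(\widehat M)$ in the general case, and put $N=A-S$. Let $N_l$ be $N$ with row and column $l$ set to zero, and put $A_l=S+N_l$. Let $\Pi$ and $\Pi_l$ project onto the $r$ eigenvectors of $A$ and $A_l$, respectively, with largest absolute eigenvalues, breaking ties by a fixed rule. Set $\beta_l=\cnorm{\Pi_l}$ and $s=\sigma/(80\sqrt k)$. We claim that with probability at least $1-d^{-11}$,
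\begin{equation}\label{eq:good}
\norm N\le s\qquad\text{and}\qquad\norm{\Pi_lNe_l}\le s\beta_l\quad\text{for all }l\in[n].
\end{equation}

Let $m=|\Oi|$ and $p=m/(d_1d_2)$. Suppose first that each position is sampled independently with probability $p$, and that the sampled entries are scaled by $1/p$. The entries of $N$ on and above the diagonal are then independent and centered, with $|N_{ij}|\le|S_{ij}|/p$ and $\Ex N_{ij}^2\le S_{ij}^2/p$. By \eqref{eq:inc},
\[
|N_{ij}|\le v\quad\text{and}\quad\sum_j\Ex N_{ij}^2\le v,\qquad\text{where }v=\frac{\nu^2}p=\frac{\mu dk}m\le\frac{6400\,s^2}{c_0\log d}.
\]
Apply Theorem~\ref{thm:bern} to $N$, with one symmetric summand for each pair $i\le j$ and $L=V=v$. Next, $Ne_l$ is independent of $\Pi_l$. So, conditionally on $\Pi_l$, the theorem applies to $\Pi_lNe_l/\beta_l=\sum_jN_{jl}\Pi_le_j/\beta_l$, again with $L=V=v$. Each of the $n+1$ inequalities in \eqref{eq:good} thus fails with probability at most $2ne^{-s^2/(3v)}\le2nd^{-c_0/19200}$.

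To return to a uniform set of size $m$, condition on the number of sampled positions being $m$. This is the mode of a binomial distribution with at most $d^2+1$ values, so failure probabilities grow by a factor of at most $d^2+1$. The claim follows for large $c_0$. The rest of the proof is deterministic and assumes \eqref{eq:good}.

\subsection{Frobenius Norm of Initialization}
We have $\norm{N_l}\le\norm N\le s$. By Weyl's inequality, each of $A$ and $A_l$ has $r$ singular values at least $\sigma-s$, and its other singular values are at most $s$. Hence $Z_0=\Pi A$. (In the PSD case $A\succeq-sI$, so the retained eigenvalues are positive.) Thus $\norm{E_0}\le\norm{\Pi^\perp A}+\norm N\le2s$. Since $\rank E_0\le4k$, we get $\fnorm{E_0}\le4\sqrt k\,s=\sigma/20$.

\subsection{Incoherence of Initialization}
Write $A-A_l=e_l(Ne_l)\trans+ye_l\trans$, where $y$ is $Ne_l$ with coordinate $l$ set to zero. Then $\norm y\le s$, and \eqref{eq:good} gives $\norm{(A-A_l)\Pi_l}\le2s\beta_l$. Since $\Pi$ commutes with $A$ and $\Pi_l$ with $A_l$, the usual Davis--Kahan argument reads
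\[
(\sigma-s)\norm{\Pi^\perp\Pi_l}\le\norm{\Pi^\perp A_l\Pi_l}\le\norm{\Pi^\perp A\Pi_l}+2s\beta_l\le s\norm{\Pi^\perp\Pi_l}+2s\beta_l .
\]
Orthogonal projectors of equal rank satisfy $\norm{\Pi-\Pi_l}=\norm{\Pi^\perp\Pi_l}$, so $\norm{\Pi-\Pi_l}\le\beta_l/2$. In particular $\beta_l\le\cnorm\Pi+\beta_l/2$, that is, $\beta_l\le2\cnorm\Pi$. Therefore
\[
\norm{Z_0e_l}\le\norm{\Pi Se_l}+\norm{\Pi_lNe_l}+\norm{(\Pi-\Pi_l)Ne_l}\le\nu+\tfrac32s\beta_l\le\nu+3s\cnorm\Pi .
\]
Also $(\sigma-s)\cnorm\Pi\le\cnorm{Z_0}$, so the last term is at most $\frac12\cnorm{Z_0}$. Maximizing over $l$ gives $\cnorm{Z_0}\le2\nu$, and hence $\cnorm{E_0}\le3\nu$.

The bound on $\Phi(E_0)$ follows from $3\nu/w=\sigma/20$, $|\cB|\le d^3$ and $2^{-q}=d^{-14}$. \qed

\section{Proof of Symmetric PSD and General Cases}\label{app:online}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
In the PSD case, $Z_{t+1}=(I-G)Z(I-G)$ and $|Z|=Z$. In the general case $G=\dil(H)$, and balancing gives $|Z|=\operatorname{diag}(\tilde U\tilde U\trans,\tilde V\tilde V\trans)$. So $Z+\Delta$ is the dilation of
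\[
\tilde U\tilde V\trans-\tilde U\tilde U\trans H-H\tilde V\tilde V\trans+H\tilde V\tilde U\trans H=(\tilde U-H\tilde V)(\tilde V-H\trans\tilde U)\trans .
\]
Averaging over the $d_1d_2$ positions gives the formula for $\Ex G$.
\end{proof}

\subsection{Geometric Properties in Local Region}
Fix $Z\in\cD$, and now let $\Pi$ project onto the range of $Z$. The definition of $\Phi$ and \eqref{eq:inc} give
\begin{equation}\label{eq:basic}
\fnorm E\le R\le\sigma/10,\qquad\cnorm E\le wR\le6\nu,\qquad\cnorm Z\le7\nu .
\end{equation}
By Weyl's inequality, $Z$ has rank $r$ and $|Z|\succeq0.9\sigma\Pi$. Hence $\cnorm\Pi\le7\nu/(0.9\sigma)\le w/3$. Also $\cnorm{\Pi_\star}\le\nu\le w/3$. Since $\Pi^\perp Z=0$ and $S\Pi_\star^\perp=0$,
\begin{equation}\label{eq:corner}
\Pi^\perp E\,\Pi_\star^\perp=0 .
\end{equation}
Thus $E=\Pi E+E\Pi_\star-\Pi E\Pi_\star$. By Cauchy--Schwarz, every entry of this matrix is at most $(\frac13+\frac13+\frac19)w^2R$ in absolute value. Together with $\norm E_\infty\le\cnorm E$, this yields
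\begin{equation}\label{eq:entry}
\norm E_\infty\le w\min(1,w)R .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
First take $B=I$. With $S^\dagger$ the pseudoinverse, we have
$\Pi^\perp E\Pi^\perp=-\Pi^\perp S\Pi^\perp=-\Pi^\perp ES^\dagger E\Pi^\perp$.
This matrix has Frobenius norm at most $\fnorm E^2/\sigma\le0.1\fnorm E$. As $E$ is symmetric,
\[
\fnorm E^2=\fnorm{\Pi E}^2+\fnorm{\Pi^\perp E\Pi}^2+\fnorm{\Pi^\perp E\Pi^\perp}^2\le2\fnorm{\Pi E}^2+0.01\fnorm E^2 .
\]
So the inner product in the lemma is $2\tr(E|Z|E)\ge1.8\sigma\fnorm{\Pi E}^2\ge0.8\sigma\fnorm E^2$.

Now take $B=e_l/w$, and put $x=Ee_l$. By \eqref{eq:corner}, $\norm{\Pi^\perp x}=\norm{\Pi^\perp E\Pi_\star e_l}\le\nu R$. Also $\norm{|Z|e_l}=\norm{Ze_l}\le\norm x+\nu$. Therefore
\begin{align*}
x\trans|Z|x&\ge0.9\sigma\norm{\Pi x}^2\ge0.9\sigma\norm x^2-\sigma\nu^2R^2,\\
x\trans E|Z|e_l&\ge-R\norm x(\norm x+\nu)\ge-0.1\sigma\norm x^2-w\nu R^2 .
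\end{align*}
Add these, divide by $w^2$, and use $\sigma\nu^2+w\nu\le2w\nu=\sigma w^2/30$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Put $\theta=10^{-4}\delta=\eta d_1d_2\nu^2/\sigma$. The matrix $G$ has at most two nonzero columns. They have equal length and are multiples of distinct coordinate vectors. So \eqref{eq:basic} and \eqref{eq:entry} give
\begin{equation}\label{eq:G1}
\norm{ZGe_l}\le7\nu\norm{Ge_l},\qquad
\fnorm G\le4\eta d_1d_2\norm E_\infty\le\frac{240\,\theta\min(1,w)R}{\nu}\le1440\,\theta\le1 .
\end{equation}
Each entry $G_{al}$ equals $E_{al}$ times a random number in $[0,4\eta d_1d_2]$ whose mean is at most $4\eta$. Hence
\begin{equation}\label{eq:G2}
\nu^2\,\Ex\norm{Ge_l}^2\le16\eta^2d_1d_2\nu^2\norm{Ee_l}^2=16\,\theta\eta\sigma\norm{Ee_l}^2 .
\end{equation}

\emph{Almost sure bound.} By \eqref{eq:rec} and \eqref{eq:G1},
\[
\fnorm\Delta\le3\fnorm{ZG}\le21\nu\fnorm G\le\delta\min(1,w)R .
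\]
This suffices, since $\norm B\le1/\min(1,w)$.

\emph{Second moment.} For $B=I$, use $\fnorm\Delta\le21\nu\fnorm G$, sum \eqref{eq:G2} over $l$, and note that $21^2\cdot16\le10^4$. For $B=e_l/w$, use $\norm{\Delta e_l}\le\norm{G|Z|e_l}+2\norm{ZGe_l}$. The columns of $G$ are orthogonal, so
\[
\norm{G|Z|e_l}^2=\sum_a(e_a\trans|Z|e_l)^2\norm{Ge_a}^2 .
\]
Thus both $\Ex\norm{G|Z|e_l}^2$ and $\Ex\norm{ZGe_l}^2$ are at most $(7\nu)^2\max_a\Ex\norm{Ge_a}^2$. The triangle inequality in $L^2$ and \eqref{eq:G2} give $\Ex\norm{\Delta e_l}^2\le21^2\cdot16\,\theta\eta\sigma w^2R^2\le\delta\eta\sigma w^2R^2$.

\emph{Quadratic term.} If $Ge_l\ne0$, then $\fnorm G\le\sqrt2\norm{Ge_l}$. Hence in all cases $\norm{GZGe_l}\le\fnorm{ZG}\norm{Ge_l}\le10\nu\norm{Ge_l}^2$. By \eqref{eq:G2} and $\norm{Ee_l}\le6\nu$,
\[
\norm{\Ex[GZG]e_l}\le960\,\theta\eta\sigma\norm{Ee_l}\qquad\text{for every }l.
\]
So $\fnorm{\Ex[GZG]B}\le\delta\eta\sigma\fnorm{EB}\le\delta\eta\sigma R$ for every $B\in\cB$.
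\end{proof}

\subsection{Proof of Theorem~\ref{thm:contract}}
Write $x_B=\fnorm{EB}$, so that $\sum_Bx_B^q=R^q$. Lemmas~\ref{lem:rec}, \ref{lem:drift} and~\ref{lem:noise}, with $\delta\eta\le h/80$, give
\[
\langle EB,\Ex[\Delta]B\rangle\le-h\sigma\bigl(0.8x_B^2-R^2/30\bigr)+\delta\eta\sigma R^2\le-h\sigma\bigl(0.8x_B^2-R^2/20\bigr).
\]
On a Euclidean space, the Hessian of $y\mapsto\norm y^q$ has norm $q(q-1)\norm y^{q-2}$. Since $\fnorm{\Delta B}\le R/q$, Taylor's theorem and the second moment bound yield
\begin{equation}\label{eq:taylor}
\Ex\fnorm{(E+\Delta)B}^q\le x_B^q-qh\sigma\,x_B^{q-2}\Bigl(0.8x_B^2-\frac{R^2}{20}\Bigr)+\frac{q^2}2\Bigl(x_B+\frac Rq\Bigr)^{q-2}\delta\eta\sigma R^2 .
\end{equation}
For $y\in\R^{\cB}$, H\"older's inequality gives $\sum_B|y_B|^{q-2}\le|\cB|^{2/q}\norm y_q^{q-2}\le2\norm y_q^{q-2}$. The vector $(x_B)$ has $\ell_q$ norm $R$, and $(x_B+R/q)$ has $\ell_q$ norm at most $(1+2/q)R$. Therefore
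\[
\sum_Bx_B^{q-2}\le2R^{q-2},\qquad\sum_B(x_B+R/q)^{q-2}\le2e^2R^{q-2}\le16R^{q-2}.
\]
Sum \eqref{eq:taylor} over $B$, and use $h\ge2\eta$ and $q\delta\le1/40$:
\[
\Ex\,\Phi(E+\Delta)\le\bigl(1-0.7\,qh\sigma+8q^2\delta\eta\sigma\bigr)R^q\le(1-q\eta\sigma)R^q\le(1-\eta\sigma)^q\,\Phi(E).
\]
The last step is Bernoulli's inequality. It applies because $\mu\ge1$, and so $\eta\sigma\le\delta<1$. \qed

\subsection{Proof of Theorems~\ref{thm:psd} and~\ref{thm:gen}}\label{app:final}
Ville's inequality~\cite{Ville} states that a nonnegative supermartingale $(Y_t)$ satisfies $\Pr(\sup_tY_t\ge a)\le\Ex Y_0/a$ for every $a>0$.

Choose $c$ so that \eqref{eq:hyp} implies $\delta\le1/(40q)$. Condition on an initial sample for which the conclusion of Lemma~\ref{lem:init} holds. Let
\[
Y_t=(1-\eta\sigma)^{-qt}\,\Phi(E_t),\qquad\tau=\inf\{t:\ Y_t\ge(\sigma/10)^q\}.
\]
For $t<\tau$ we have $\Phi(E_t)\le Y_t<(\sigma/10)^q$, so $Z_t\in\cD$. By Theorem~\ref{thm:contract}, $Y_{t\wedge\tau}$ is a nonnegative supermartingale. Hence
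\[
\Pr(\tau<\infty)\le\frac{\Phi(E_0)}{(\sigma/10)^q}\le d^{-11}.
\]
Including the initialization, the failure probability is at most $2d^{-11}\le d^{-10}$. Outside this event, for all $t\ge0$,
\[
\fnorm{E_t}\le\Phi(E_t)^{1/q}\le(1-\eta\sigma)^t\,\frac{\sigma}{10}.
\]
The left side equals $\fnorm{U_tU_t\trans-M}$ in the PSD case and $\sqrt2\,\fnorm{U_tV_t\trans-M}$ in the general case. Squaring proves both theorems. \qed

\end{document}
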